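# Short Proofs of Optimal Composition and the Adaptivity Gap for Exponential Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Durfee, and Rogers determined the optimal privacy loss of $k$ nonadaptively chosen $\varepsilon$-bounded-range mechanisms, a class that contains the exponential mechanism. They also showed that choosing the mechanisms adaptively can lose strictly more privacy. We give short, self-contained proofs of both theorems. The composition formula follows from one partial derivative, taken after the optimal test has been fixed. The gap follows because this test can reach its verdict early, leaving rounds that an adaptive adversary can use. The argument also proves the gap on a larger range of parameters, which we show to be exact.

## 1 Introduction

Composition theorems bound the privacy lost when several differentially private (DP) algorithms are run on the same data. Basic composition is due to Dwork et al. [5] and advanced composition to Dwork, Rothblum, and Vadhan [6]. For general DP algorithms, Kairouz et al. [10] found the optimal bound when the privacy parameters are equal, and Murtagh and Vadhan [12] found it when they differ.

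Better bounds hold for the exponential mechanism of McSherry and Talwar [11], because it has the *bounded range* (BR) property of Durfee and Rogers [4]. Dong, Durfee, and Rogers [3] proved two main theorems about the optimal composition of BR mechanisms. The first is an explicit formula in the nonadaptive setting. The second is a strict gap between the nonadaptive and adaptive settings.

Their proofs occupy Sections 4–6 and Appendices A–C of [3], and we know of no shorter ones. Cesar and Rogers [1] extend the formula to mixtures of DP and BR mechanisms along the lines of the original analysis. Ganev et al. [7] and Chen et al. [2] bound all $\varepsilon$-BR mechanisms by a single trade-off curve, which yields upper bounds on composition. Regehr et al. [13] study the cost of adaptivity for general privacy filters through a Bellman equation.

### 1.1 Our contributions

We state the results formally in Section 3. The proofs use no outside results beyond elementary probability and calculus.

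1. **The nonadaptive formula.** The proof in [3] first shows that the $k$ worst-case mechanisms coincide, using an averaging inequality with four cases. It then finds their common parameter by an inductive computation of the derivative of a binomial sum. We obtain both conclusions from a single equation, (5) below.
2. **The gap.** The proof in [3] uses a description of all nonadaptive optimizers, an induction comparing two recursions, a two-round base case with boundary cases, and a further case analysis. We take one optimizer and examine two sequences of answers.
3. **The exact range of the gap.** The shorter argument finds every parameter at which there is a gap. We verify this in Appendix A, which neither main proof uses.

## 2 Preliminaries

Throughout, $\varepsilon>0$, $k\ge1$, and $\varepsilon_g\in\mathbb R$. We write $y_+=\max\{y,0\}$ and
$$\varphi(z)=(z-e^{\varepsilon_g})_+ .$$

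**Definition 2.1 (Optimal privacy parameter).** A mechanism $M$ is $(\varepsilon_g,\delta)$-DP if $\Pr[M(x)\in S]\le e^{\varepsilon_g}\Pr[M(x')\in S]+\delta$ for all neighboring datasets $x,x'$ and all events $S$. The least such $\delta$ is $\delta_{\rm OPT}(M,\varepsilon_g)$. For a class of mechanisms, we take the supremum over the class.

Let $Q$ and $P$ be the laws of $M(x)$ and $M(x')$. We call $Q(S)-e^{\varepsilon_g}P(S)$ the *advantage* of $S$, and $\ln(dQ/dP)$ the *privacy loss*. The advantage equals $\int_S(dQ/dP-e^{\varepsilon_g})\,dP$, which gives the following form of the Neyman–Pearson lemma.

**Fact 1.** *The largest advantage is $\mathbb E_P\,\varphi(dQ/dP)$. It is attained by the event that the privacy loss exceeds $\varepsilon_g$.*

**Definition 2.2 (Bounded range [4]).** A mechanism is $\varepsilon$-BR if, for each pair of neighbors, $P$ and $Q$ are mutually absolutely continuous and the privacy loss lies in an interval of length $\varepsilon$.

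Since $\mathbb E_P[dQ/dP]=1$, this interval contains $0$. It is therefore $[t-\varepsilon,t]$ for some $t\in[0,\varepsilon]$.

**Definition 2.3 (Generalized randomized response [3]).** For $t\in[0,\varepsilon]$, the mechanism $\mathrm{RR}_t:\{0,1\}\to\{0,1\}$ answers $0$ with probability $q_t$ on input $0$, and with probability $p_t$ on input $1$, where
$$q_t=\frac{1-e^{t-\varepsilon}}{1-e^{-\varepsilon}},\qquad p_t=\frac{e^{-t}-e^{-\varepsilon}}{1-e^{-\varepsilon}} .$$

For these mechanisms, $Q$ always refers to input $0$ and $P$ to input $1$. We have
$$q_t=e^tp_t,\qquad 1-q_t=e^{t-\varepsilon}(1-p_t).\tag{1}$$
Thus answer $0$ has privacy loss $t$, answer $1$ has privacy loss $t-\varepsilon$, and $\mathrm{RR}_t$ is $\varepsilon$-BR.

Let $Z_t$ be its likelihood ratio under $P$, equal to $e^t$ with probability $p_t$ and to $e^{t-\varepsilon}$ otherwise. Then $\mathbb EZ_t=1$, and $Z_0=Z_\varepsilon=1$ almost surely.

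### 2.1 Defining composition

The nonadaptive class $\mathcal M^k_{\rm BR}$ consists of the products $M_1\times\cdots\times M_k$ of $\varepsilon$-BR mechanisms, run with independent randomness.

In the adaptive game [6, 3] there is a secret bit $b$. In round $i$, an adversary uses the earlier answers and its own coins to choose an $\varepsilon$-BR mechanism $M_i$ and neighbors $x^{i,0},x^{i,1}$. It then receives $M_i(x^{i,b})$. Its view consists of all its coins and answers. The class $\mathcal A^k_{\rm BR}$ consists of the resulting mechanisms from $b$ to the view.

An adversary may ignore the answers, so
$$\delta_{\rm OPT}(\mathcal A^k_{\rm BR},\varepsilon_g)\ \ge\ \delta_{\rm OPT}(\mathcal M^k_{\rm BR},\varepsilon_g).\tag{2}$$

## 3 Overview of results and techniques

### 3.1 The nonadaptive formula

The first result is Theorem 3 of [3].

**Theorem 1.** *Let $t^*_\ell$ be the point of $[0,\varepsilon]$ nearest to $\frac{\varepsilon_g+(\ell+1)\varepsilon}{k+1}$. Then*
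$$\delta_{\rm OPT}(\mathcal M^k_{\rm BR},\varepsilon_g)=\max_{0\le\ell\le k}\ \sum_{i=0}^k\binom ki p_{t^*_\ell}^{\,k-i}(1-p_{t^*_\ell})^i\left(e^{kt^*_\ell-i\varepsilon}-e^{\varepsilon_g}\right)_+ ,\tag{3}$$
*and this value can be computed in $O(k^2)$ time.*

As in [3], we reduce to products $\mathrm{RR}_{t_1}\times\cdots\times\mathrm{RR}_{t_k}$. Even when the $t_i$ differ, the privacy loss depends on the answers only through the number of ones. The best event is therefore "at most $\ell$ ones" for some $\ell$.

Dong et al. differentiate the advantage of this event after proving that the $t_i$ are equal. We differentiate first, in a single coordinate $t_i$. Answer $i$ matters only when the other answers contain exactly $\ell$ ones, so the derivative factors, and it vanishes only if
$$t_i=\varepsilon_g+(\ell+1)\varepsilon-\sum_jt_j .$$
This shows at once that the $t_i$ are equal and what their value is. Differentiating through a pivotal coordinate is the idea behind the Margulis–Russo formula [14]. Extremal problems for sums of unequal Bernoulli trials were studied by Hoeffding [8].

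### 3.2 The power of adaptivity

Set $\tau_k=(k-1-\frac1k)\varepsilon$.

**Theorem 2.**

*(i) If $|\varepsilon_g|<\tau_k$ and $(k,\varepsilon_g)\ne(3,0)$, then (2) is strict. In particular, it is strict when $k\ge4$ and $\varepsilon_g\in[0,(k-3)\varepsilon]$.*

*(ii) If $\varepsilon_g\ge(k-1)\varepsilon$, then (2) is an equality.*

The second sentence of (i), together with (ii), is Theorem 4 of [3]. There the condition $k\ge4$ appears directly after the statement and in Lemma 6.6.

The idea is that the event "at most $\ell$ ones" is decided once $\ell+1$ ones or $k-\ell$ zeros have appeared. If a change of parameter at that point lets the privacy loss finish on either side of $\varepsilon_g$, the adversary gains. The plan of improving on one history comes from [3], where initial runs of ones are used for $\ell=0,1$. Using both runs, for every $\ell$, removes the need to solve any optimization problem over the remaining rounds.

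Part (i) cannot be extended.

**Proposition 1.** *If $|\varepsilon_g|\ge\tau_k$ or $(k,\varepsilon_g)=(3,0)$, then (2) is an equality.*

## 4 From bounded range to generalized randomized response

The reduction in [3] uses Blackwell's theorem and a simulation of the adversary. We need only the classical chord bound, familiar from the proof of Hoeffding's inequality [9].

**Lemma 4.1.** *Let $t\in[0,\varepsilon]$, and let $X\in[e^{t-\varepsilon},e^t]$ have mean $1$. Then $\mathbb Ef(X)\le\mathbb Ef(Z_t)$ for every convex $f:(0,\infty)\to\mathbb R$.*

*Proof.* Let $L$ be the affine function that agrees with $f$ at $e^{t-\varepsilon}$ and $e^t$. Then $\mathbb Ef(X)\le\mathbb EL(X)=L(1)=\mathbb EL(Z_t)=\mathbb Ef(Z_t)$. ∎

For $\mathbf t\in[0,\varepsilon]^k$, let $\delta(\mathbf t)=\mathbb E\,\varphi(Z_{t_1}\cdots Z_{t_k})$, with independent factors. By Fact 1, this is the largest advantage for $\mathrm{RR}_{t_1}\times\cdots\times\mathrm{RR}_{t_k}$.

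**Corollary 4.1.** *We have $\delta_{\rm OPT}(\mathcal M^k_{\rm BR},\varepsilon_g)=\max_{\mathbf t}\delta(\mathbf t)$, and some maximizer lies in $(0,\varepsilon)^k$.*

*Proof.* The maximum exists by continuity, and it is at most $\delta_{\rm OPT}$ because each $\mathrm{RR}_t$ is $\varepsilon$-BR. Conversely, the likelihood ratio of $M_1\times\cdots\times M_k$ is, under $P$, a product of independent variables that each satisfy the hypothesis of Lemma 4.1. Replacing them one at a time by the corresponding $Z_{t_i}$ never decreases the expectation of $\varphi$.

If a maximizer has $t_i\in\{0,\varepsilon\}$, then $Z_{t_i}=1$. By Lemma 4.1 with $X=1$, it remains a maximizer when $t_i$ is changed to $\varepsilon/2$. ∎

The next lemma says that $m$ further rounds help whenever the current privacy loss $w$ is within $m\varepsilon$ of $\varepsilon_g$. The same observation appears in the proof of Lemma 5.3 of [3].

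**Lemma 4.2.** *If $|\varepsilon_g-w|<m\varepsilon$, there is $s\in(0,\varepsilon)$ such that the product $W$ of $m$ independent copies of $Z_s$ satisfies $\mathbb E\,\varphi(e^wW)>\varphi(e^w)$.*

*Proof.* Take $s=(\varepsilon_g-w+m\varepsilon)/(2m)$, so that $w+m(s-\varepsilon)<\varepsilon_g<w+ms$. Then $Y=e^wW-e^{\varepsilon_g}$ takes both signs with positive probability. Hence $\mathbb E[Y_+]>\max\{\mathbb EY,0\}=\varphi(e^w)$. ∎

## 5 Nonadaptive optimal composition

Let $N$ be the number of ones among the $k$ answers. Both theorems rest on the following lemma.

**Lemma 5.1.** *If $|\varepsilon_g|<k\varepsilon$, there is $\ell\in\{0,\dots,k-1\}$ such that*
$$t=\frac{\varepsilon_g+(\ell+1)\varepsilon}{k+1}\in(0,\varepsilon)\tag{4}$$
*and, for $k$ runs of $\mathrm{RR}_t$, the event $\{N\le\ell\}$ has advantage $\delta_{\rm OPT}(\mathcal M^k_{\rm BR},\varepsilon_g)$.*

*Proof.* Take a maximizer $\mathbf t\in(0,\varepsilon)^k$ from Corollary 4.1, and let $T=\sum_jt_j$. The privacy loss is $T-N\varepsilon$, so by Fact 1 some event $\{N\le\ell\}$ has advantage $\delta(\mathbf t)$. Lemma 4.2 with $w=0$ and $m=k$ gives $\delta(\mathbf t)>\max\{0,1-e^{\varepsilon_g}\}$. The event is therefore neither empty nor the whole space, that is, $0\le\ell\le k-1$.

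Keep $\ell$ fixed, and let $F(\mathbf s)$ be the advantage of $\{N\le\ell\}$ under parameters $\mathbf s\in[0,\varepsilon]^k$. The function $F$ is smooth, and $F(\mathbf s)\le\delta(\mathbf s)\le\delta(\mathbf t)=F(\mathbf t)$. Its gradient thus vanishes at $\mathbf t$.

Let $N_{-i}$ count the ones outside round $i$. Its law does not depend on $t_i$, and
$$\begin{aligned}
Q(N\le\ell)&=Q(N_{-i}<\ell)+q_{t_i}\,Q(N_{-i}=\ell),\\
P(N\le\ell)&=P(N_{-i}<\ell)+p_{t_i}\,P(N_{-i}=\ell).
\end{aligned}$$
By (1), $Q(N_{-i}=\ell)=e^{T-t_i-\ell\varepsilon}P(N_{-i}=\ell)$. The derivatives of $q_t$ and $p_t$ are $-e^{t-\varepsilon}/(1-e^{-\varepsilon})$ and $-e^{-t}/(1-e^{-\varepsilon})$. Therefore
$$0=\partial_iF(\mathbf t)=\frac{P(N_{-i}=\ell)}{1-e^{-\varepsilon}}\left(e^{\varepsilon_g-t_i}-e^{T-(\ell+1)\varepsilon}\right).\tag{5}$$
The probability in (5) is positive, because $\mathbf t$ is interior and $0\le\ell\le k-1$. So $t_i=\varepsilon_g+(\ell+1)\varepsilon-T$ for every $i$. The $t_i$ thus share one value $t$, and substituting $T=kt$ gives (4). ∎

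*Proof of Theorem 1.* The sum indexed by $\ell$ in (3) is $\delta(t^*_\ell,\dots,t^*_\ell)$, so it is at most the left side. If $|\varepsilon_g|<k\varepsilon$, Lemma 5.1 gives equality for some $\ell$. Otherwise $\varphi$ is affine on $[e^{-k\varepsilon},e^{k\varepsilon}]$, so $\delta(\mathbf t)=\varphi(1)$ for all $\mathbf t$, and equality holds for every $\ell$.

Each of the $k+1$ sums takes $O(k)$ arithmetic operations, including the tabulation of its powers and binomial coefficients. ∎

## 6 Adaptive optimal composition

### 6.1 Where adaptivity helps

*Proof of Theorem 2(i).* Take $\ell$ and $t$ from Lemma 5.1, and suppose that (2) is an equality.

Call a prefix $h\in\{0,1\}^j$ *decisive* if it determines whether $N\le\ell$. We claim that the privacy loss $w$ of a decisive prefix satisfies
$$|\varepsilon_g-w|\ge(k-j)\varepsilon.\tag{6}$$
The outcomes that begin with $h$ contribute either $0$ or $P(h)(e^w-e^{\varepsilon_g})$ to the advantage of $\{N\le\ell\}$, hence at most $P(h)\varphi(e^w)$. If (6) fails, take $s$ from Lemma 4.2 with $m=k-j$. Let the adversary use $\mathrm{RR}_t$ throughout, except that after the prefix $h$ it switches to $\mathrm{RR}_s$. On outcomes that begin with $h$, replace the condition $N\le\ell$ by the condition that the privacy loss exceeds $\varepsilon_g$. These outcomes now contribute $P(h)\,\mathbb E\varphi(e^wW)$, which is strictly more because $P(h)>0$. All other contributions are unchanged. This contradicts equality in (2) and proves the claim.

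Put $n_0=k-\ell$ and $n_1=\ell+1$. These are positive integers with sum $k+1$, and (4) reads
$$\varepsilon_g=n_0t-n_1(\varepsilon-t).$$
The prefix of $n_1$ ones and the prefix of $n_0$ zeros are both decisive. Their privacy losses are $-n_1(\varepsilon-t)$ and $n_0t$. So (6) gives $n_0t\ge(n_0-1)\varepsilon$ and $n_1(\varepsilon-t)\ge(n_1-1)\varepsilon$, that is,
$$1-\frac1{n_0}\ \le\ \frac t\varepsilon\ \le\ \frac1{n_1}.$$
In particular $1/n_0+1/n_1\ge1$, which leaves three possibilities.

- If $n_1=1$, then $t\ge(1-\frac1k)\varepsilon$, so $\varepsilon_g=(k+1)t-\varepsilon\ge\tau_k$.
- If $n_0=1$, then $t\le\varepsilon/k$, so $\varepsilon_g=(k+1)t-k\varepsilon\le-\tau_k$.
- If $n_0=n_1=2$, then $k=3$ and $t=\varepsilon/2$, so $\varepsilon_g=0$.

The hypothesis excludes all three. ∎

### 6.2 Where adaptivity does not help

Part (ii) requires an upper bound over all adversaries. We use the recursion of [3, Lemma 6.1], written in terms of likelihood ratios:
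$$\varphi_0=\varphi,\qquad\varphi_j(z)=\max_{t\in[0,\varepsilon]}\mathbb E\,\varphi_{j-1}(zZ_t).$$
Averages and maxima preserve convexity. So, inductively, each $\varphi_j$ is finite and convex on $(0,\infty)$, hence continuous, and the next maximum exists.

**Lemma 6.1.** *We have $\delta_{\rm OPT}(\mathcal A^k_{\rm BR},\varepsilon_g)=\varphi_k(1)$. This value is attained by a deterministic adversary that uses only the mechanisms $\mathrm{RR}_t$.*

*Proof.* Fix an adversary, and let $Q,P$ be the two laws of its view, in either order. Its coins have the same conditional law under both. The likelihood ratio of the view is therefore $X_1\cdots X_k$, where $X_i$ is the conditional likelihood ratio of answer $i$. Lemma 4.1, applied conditionally on everything before answer $i$, gives
$$\mathbb E_P\,\varphi_{k-i}(X_1\cdots X_i)\le\mathbb E_P\,\varphi_{k-i+1}(X_1\cdots X_{i-1}).$$
Chaining these inequalities gives $\mathbb E_P\,\varphi(X_1\cdots X_k)\le\varphi_k(1)$. Equality holds for the adversary that runs $\mathrm{RR}_t$ with a maximizing $t$ in every round. Now apply Fact 1. ∎

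*Proof of Theorem 2(ii).* Take the adversary of Lemma 6.1. Any outcome that contains a one has privacy loss at most $(k-1)\varepsilon\le\varepsilon_g$. So only the all-zeros outcome contributes to the largest advantage. Let $t_1,\dots,t_k$ be the parameters used along that outcome. The product $\mathrm{RR}_{t_1}\times\cdots\times\mathrm{RR}_{t_k}$ gives it the same probabilities under $Q$ and $P$, and so achieves the same advantage nonadaptively. ∎

## 7 Conclusion and future directions

Both theorems come from one threshold test. Stationarity of its advantage gives the composition formula, and its two shortest deciding runs give the gap.

The argument needs a common $\varepsilon$, since otherwise the privacy loss is not a function of the number of ones. It would be interesting to locate the gap for unequal privacy parameters. The proof also does not determine the size of the gap, a question raised in [3].

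## References

[1] M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. ALT 2021. arXiv:2004.07223.

[2] Y.-W. Chen, A. Pandey, and J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.

[3] J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830, 2019. Conference version in ICML 2020. Numbering refers to the arXiv version.

[4] D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS 2019.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[6] C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. FOCS 2010.

[7] G. Ganev, V. Doroshenko, A. Ganesh, J. F. Gomez, R. McKenna, and B. Kulynych. Tight end-to-end accounting for differentially private synthetic data. arXiv:2610.17249, 2026.

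[8] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 1956.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[10] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *IEEE Trans. Inform. Theory* 63, 2017.

[11] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[12] J. Murtagh and S. Vadhan. The complexity of computing the optimal composition of differential privacy. *Theory of Computing* 14(8), 2018.

[13] M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. Lécuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

[14] L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56, 1981.

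## A Proof of Proposition 1

This appendix goes beyond the theorems of [3]. In each case we bound $\varphi_k(1)$ by the advantage of a nonadaptive mechanism, which suffices by Lemma 6.1.

### A.1 The case $(k,\varepsilon_g)=(3,0)$

Let $c=e^{-\varepsilon/2}$. The value $\mathbb E(zZ_t-1)_+$ is one of $zq_t-p_t$, $z-1$, and $0$. The last two are the values of the first at $t=0$ and $t=\varepsilon$. So, by the AM–GM inequality,
$$\varphi_1(z)\le\max_t\frac{z+c^2-zc^2e^t-e^{-t}}{1-c^2}\le\frac{z+c^2-2c\sqrt z}{1-c^2}.$$
The same inequality gives
$$\mathbb E\sqrt{Z_t}=\frac{e^{-t/2}+ce^{t/2}}{1+c}\ge\frac{2\sqrt c}{1+c}.$$
Two more steps of the recursion now yield
$$\varphi_3(1)\le\frac{1+c^2-8c^2/(1+c)^2}{1-c^2}=\frac{1+3c-3c^2-c^3}{(1+c)^3}.$$
Since $q_{\varepsilon/2}=1/(1+c)$ and $p_{\varepsilon/2}=c/(1+c)$, the right side is the advantage of $\{N\le1\}$ for three runs of $\mathrm{RR}_{\varepsilon/2}$. ∎

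### A.2 The case $|\varepsilon_g|\ge\tau_k$

Complementing the event and exchanging the neighbors shows that, for either class $\mathcal C$,
$$\delta_{\rm OPT}(\mathcal C,-\varepsilon_g)=1-e^{-\varepsilon_g}+e^{-\varepsilon_g}\,\delta_{\rm OPT}(\mathcal C,\varepsilon_g).$$
We may therefore assume $\varepsilon_g\ge\tau_k$.

Let $G_j(d)=\big((1-e^{-d/j})_+\big)^j$. We prove by induction on $j$ that
$$\varphi_j(z)\le\frac{z\,G_{j+1}(d)}{(1-e^{-\varepsilon})^j}\qquad\text{whenever } z=e^{\varepsilon_g-j\varepsilon+d}\text{ and } jd\le(j+1)\varepsilon.\tag{7}$$
For $j=0$ this is the definition of $\varphi$. For $j\ge1$, write $t=\varepsilon-u$ with $u\in[0,\varepsilon]$. The inductive hypothesis and (1) give $\mathbb E\,\varphi_{j-1}(zZ_t)\le zH(u)/(1-e^{-\varepsilon})^j$, where
$$H(u)=(1-e^{-u})\,G_j(d-u)+(e^{-u}-e^{-\varepsilon})\,G_j(d-u-\varepsilon).$$
We must show that $H(u)\le G_{j+1}(d)$.

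Suppose first that $u\ge d-\varepsilon$. The second term of $H$ vanishes, and so does the first unless $0<u<d$. In that case the bound follows from concavity of $x\mapsto\ln(1-e^{-x})$, applied to $u$ and $j$ copies of $(d-u)/j$.

It remains to show that $H$ is nondecreasing on $0\le u<d-\varepsilon$. Put $r=e^{-\varepsilon/j}$ and $\beta=e^{-(d-u-\varepsilon)/j}\in(0,1)$. Then
$$H'(u)=(1-r\beta)^{j-1}(e^{-u}-r\beta)-(1-\beta)^{j-1}(e^{-u}-r^j\beta).$$
This is zero for $j=1$. For $j\ge2$, the coefficient of $e^{-u}$ is nonnegative, and $e^{-u}\ge r$ because $u<d-\varepsilon\le\varepsilon/j$. Hence
$$H'(u)\ge r(1-\beta)\Big[(1-r\beta)^{j-1}-(1-\beta)^{j-2}(1-r^{j-1}\beta)\Big]\ge0 .$$
The last step is the same concavity, applied to $-\ln(r^{j-1}\beta)$ and $j-2$ copies of $-\ln\beta$. This proves (7).

Finally, take $j=k$ and $d=k\varepsilon-\varepsilon_g\le(1+\frac1k)\varepsilon$, so that $z=1$. If $d\le0$, then (7) gives $\varphi_k(1)=0$. Otherwise let $t=\varepsilon-d/(k+1)\in[0,\varepsilon]$. For $k$ runs of $\mathrm{RR}_t$, the event $\{N=0\}$ has advantage
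$$q_t^k\left(1-e^{\varepsilon_g-kt}\right)=\frac{G_{k+1}(d)}{(1-e^{-\varepsilon})^k}\ \ge\ \varphi_k(1).\qquad∎$$
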